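# The GIST Is Almost the Whole Story: Recovering Graphs from Intersection Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The GIST encoding describes a graph by the sizes of the pairwise intersections of its neighborhoods. Different graphs can have identical GIST tensors, and we ask how much information is lost. We prove that if distinct closed neighborhoods meet in at most $\lambda$ nodes, then an $n$-node graph is determined by its GIST tensor and $O(\lambda\log^4 n)$ further bits per node. No assumption is made on degrees or eigenvalues. For constant $\lambda$, the bound is optimal up to the power of the logarithm. The extra bits consist mainly of corrections to MinHash values, and decoding takes polynomial time. The method also counts the graphs on which GIST is least discriminative. There are at most $2^{O(\Delta^2\log^4\Delta)}$ connected strongly regular graphs of valency $\Delta$, and this exponent is again optimal up to logarithmic factors.

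## 1 Introduction

Graph Transformers receive the structure of their input through encodings of node pairs, such as distances (Ying et al., 2021) and random-walk probabilities (Ma et al., 2023). The Gisty Intersection Signature Trait, or GIST (Anonymous, n.d.), uses the numbers $|\mathcal N_a(u)\cap\mathcal N_b(v)|$ for all node pairs and all radii $1\le a,b\le k$. Its authors estimate these numbers by hashing, and they exhibit graphs that GIST separates while other encodings do not.

Separation examples do not measure what an encoding discards. We therefore ask: **how many graphs can share one GIST tensor, and how little must be added to the tensor to get the graph back?**

Suppose that all radius-one intersections between distinct nodes have bounded size. Such a graph may have on the order of $n^{3/2}$ edges, and counting all graphs of this kind gives $2^{O(n^{3/2})}$ candidates (Balogh & Samotij, 2011). Spectral reconstruction does much better when the intersection matrix has distinct eigenvalues (Erdős et al., 2014). Entropy arguments do much better for projective planes (Boyadzhiyska et al., 2020). We know of no earlier near-linear bound on the exponent that **holds without spectral or geometric assumptions**.

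In this work, we prove such a bound. Our contributions are:

- **A recovery theorem for every graph.** We assign each node an *overlap*, which is at most its largest intersection with another node, or 1 if it has none. The information missing from GIST is at most $O(\log^4 n)$ times the sum of the overlaps.
- **A nearly matching construction.** We give $2^{(1/2-o(1))n\log_2 n}$ graphs that have the same tensor at every radius, with all overlaps at most 2.
- **Enumeration results.** We determine the logarithm of the number of strongly regular graphs of valency at most $\Delta$, up to logarithmic factors. The same upper bound holds for symmetric designs.

## 2 Motivation

Take nodes $a_1,a_2,a_3,b_1,b_2,b_3$. Form $K_{3,3}$ with the $a$'s on one side. On the same nodes, form the prism with triangles $a_1a_2a_3$, $b_1b_2b_3$ and edges $a_ib_i$. In both graphs, closed neighborhoods have size 4. They meet in 3 nodes when their centers have the same letter and in 2 nodes otherwise. Both graphs have diameter two, so their GIST tensors agree at every radius. Some extra information is therefore necessary.

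**Challenge 1. Repeated Eigenvalues.** If $A$ is the adjacency matrix, the radius-one intersections form the matrix $(A+I)^2$. A simple eigenvalue leaves only a sign undetermined in a symmetric square root. A positive eigenvalue of multiplicity $\Theta(n)$ leaves $\Theta(n^2)$ real parameters undetermined.

**Challenge 2. Small Eigenvalues.** The intersection matrix can be singular or nearly singular. Inverting it amplifies sampling noise, while regularizing the inverse introduces bias.

**Observation 1: Two Small Samples Work Together.** Suppose that we know some random members of one neighborhood, and some other random neighborhoods in full. The intersection counts give an estimator whose variance is inversely proportional to the **product** of the two sample sizes. If nodes are recovered in random order, later nodes need fewer samples, and the total cost is a harmonic sum.

**Observation 2: MinHash Makes Large Samples Cheap.** Similar sets usually have the same first element in a random ordering. Once we have a good guess for a neighborhood, we can describe many samples from it by listing only the orderings on which the guess fails. Halving the regularization doubles the required sample size, but roughly halves our bound on the number of errors. **Every scale can therefore be handled within the same budget.**

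## 3 Recovering a Graph from Its GIST

We first define the parameter that controls recovery. We then state the main theorem and give the algorithm.

**Notation.** Graphs are simple and undirected, with node set $[n]$ and $n\ge2$. The set $\mathcal N_a(v)$ consists of the nodes at distance at most $a$ from $v$, including $v$. The GIST($k$) tensor is computed from the numbers $|\mathcal N_a(u)\cap\mathcal N_b(v)|$ with $1\le a,b\le k$. It contains the numbers with $a=b=1$ as entries. All counts in this paper are exact.

For $X\in\{0,1\}^{n\times n}$, we write its rows as column vectors $x_1,\dots,x_n$ and put

$$P=XX^{\mathsf T},\qquad H=X^{\mathsf T}X=\sum_j x_jx_j^{\mathsf T}.$$

For a graph we take $X=A+I$. Then $P=H$ is the radius-one part of GIST. We write $z_+=\max(z,0)$. Implicit constants in our upper bounds are absolute.

### 3.1 The Overlap of a Node

**Definition 3.1 (Overlap).** The overlap $\omega_i$ of row $i$ is the least integer $\omega\ge1$ such that

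$$\sum_{j\ne i}(P_{ij}-\omega)_+\le\omega^2 .$$

The overlap is determined by $P$. If $P_{ij}\le\lambda$ for all $j\neq i$, where $\lambda\ge1$ is an integer, then $\omega_i\le\lambda$. The definition also tolerates a few large intersections, such as those caused by hubs or twins.

### 3.2 Mates and Hints

**Definition 3.2 (Mates and hint schemes).** Two graphs on $[n]$ are *GIST($k$) mates* if their GIST($k$) tensors are equal.

A *hint scheme* consists of an encoder and a decoder that share random integers and orderings, chosen independently of $X$. The encoder sees $X$ and sends a binary string, called the *hint*. From the hint and its prior data, the decoder must recognize where the hint ends and output $X$. It must be correct for every outcome of the shared randomness.

### 3.3 On the Information Loss of GIST

**Theorem 3.3.** *There is a polynomial-time hint scheme that recovers any $X\in\{0,1\}^{n\times n}$ from $(P,H)$ with expected hint length*

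$$O\Big(\log^4 n\sum_{i=1}^n\omega_i\Big).$$

*At most $2^{O(\log^4 n\sum_i\omega_i)}$ binary matrices share the pair $(P,H)$. In particular, this bounds the number of GIST($k$) mates of a graph, for every $k\ge1$.*

The proof is in Appendices A.1–A.3. Taking $X=A$ gives the corresponding result for ordinary common-neighbor counts.

### 3.4 Efficient Recovery with MinHash

Put $L=\lceil8\ln n\rceil$. Rows are recovered in random order. When the decoder reaches row $i$, it uses the earlier rows to obtain $L$ *batches*. Each batch consists of $r$ independent uniform indices from $[n]\setminus\{i\}$, together with their rows. Write $u=(n-1)/r$.

Let $y=x_i$ have support $Y$ and size $d=P_{ii}$. If $d=0$, nothing needs to be sent. Otherwise, $s$ independent uniform elements $\xi_1,\dots,\xi_s$ of $Y$ give the unbiased estimate

$$\tilde y=\frac ds\sum_{h=1}^s e_{\xi_h}. \tag{1}$$

Given a batch $j_1,\dots,j_r$ and a parameter $t>0$, the decoder computes

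$$Z=(H+tI)^{-1}\Big[H\tilde y+u\sum_{b=1}^r\big(P_{ij_b}-\langle x_{j_b},\tilde y\rangle\big)x_{j_b}\Big]. \tag{2}$$

The *MinHash* of a set under an ordering of $[n]$ is its first element. The empty set receives a special symbol.

**Algorithm 1 (Recovering row $i$).**

1. Put $t_a=2^a\omega_i$. Let $a^*\ge0$ be least with $t_{a^*}\ge d$, and set $S_{a^*+1}=\varnothing$.
2. For $a=a^*,a^*-1,\dots,0$:
   - Put $s=\lceil32ud\omega_i/t_a\rceil$ and draw $Ls$ fresh shared orderings of $[n]$.
   - The encoder lists the orderings on which $Y$ and $S_{a+1}$ have different MinHashes, together with the MinHashes of $Y$ on those orderings.
   - The decoder now knows $Ls$ independent uniform elements of $Y$. It assigns $s$ of them to each batch and computes $L$ copies of (2) with $t=t_a$.
   - Let $S_a$ be the set of coordinates at which more than half of these copies exceed $1/2$.
3. The encoder lists $S_0\triangle Y$.

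The encoder can compute every $S_a$ by simulating the decoder.

## 4 Counting the Graphs That GIST Cannot Separate

A graph is *strongly regular* with parameters $(n,\Delta,\lambda,\mu)$ if it is $\Delta$-regular, adjacent nodes have $\lambda$ common neighbors, and distinct nonadjacent nodes have $\mu$ common neighbors. We consider connected, noncomplete graphs, so $\mu\ge1$ and $n\le\Delta^2+1$.

In such a graph, the GIST vector of a pair depends only on the parameters and on whether the two nodes are equal, adjacent or nonadjacent. Graphs with equal parameters therefore have the same GIST signature once node labels are discarded. Their labelled tensors usually differ, so Theorem 3.3 does not count them. A variant of its estimator does.

**Theorem 4.1.** *For $\Delta\ge2$, there are at most $2^{O(\Delta^2\log^4\Delta)}$ connected strongly regular graphs of valency $\Delta$, up to isomorphism. As $\Delta\to\infty$ through multiples of $3$, there are $2^{\Omega(\Delta^2\log\Delta)}$.*

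The lower bound is classical and comes from Latin squares. The upper bound is proved in Appendix A.4.

## 5 Consequences and Sharpness

We address two further questions, with proofs in Appendices A.5 and A.6.

- **RQ 1:** Which familiar conditions force a small loss?
- **RQ 2:** How close is Theorem 3.3 to optimal?

### 5.1 Conditions That Force a Small Loss

A symmetric $(n,\Delta,\lambda)$ design has an $n\times n$ incidence matrix with $P=H=(\Delta-\lambda)I+\lambda J$, where $J$ is the all-ones matrix and $1\le\lambda<\Delta$.

**Corollary 5.1.**

1. *If distinct closed neighborhoods of a graph meet in at most $\lambda\ge1$ nodes, it has at most $2^{O(\lambda n\log^4n)}$ GIST mates.*
2. *A graph with $c_4$ cycles of length four has at most $2^{O((n+n^{2/3}c_4^{1/3})\log^4n)}$ GIST mates.*
3. *There are at most $2^{O(\Delta^2\log^4\Delta)}$ symmetric designs with block size $\Delta$.*

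Regarding **RQ 1**, a $\Delta$-regular graph always has $O(n\Delta^3)$ four-cycles. If it has at most $\varepsilon n\Delta^3$, then GIST loses $O((\Delta^{-1}+\varepsilon^{1/3})\log^4n)$ bits per edge. For polynomially large degrees, a constant loss per edge thus requires a number of four-cycles within a polylogarithmic factor of the maximum.

### 5.2 Graphs with Many Mates

**Theorem 5.2.** *Each of the following holds for infinitely many $n$.*

1. *There are at least $2^{(1/2-o(1))n\log_2n}$ graphs on $[n]$ that are GIST($k$) mates for every $k$, and in which distinct closed neighborhoods meet in at most two nodes.*
2. *There are at least $2^{n/7-1}$ pairwise nonisomorphic connected graphs of maximum degree at most $8$ that are GIST($k$) mates for every $k$.*

This answers **RQ 2** for bounded intersections. At least one logarithmic factor is necessary, and a loss linear in $n$ remains even up to isomorphism.

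**Table 1:** Logarithms of the counts. Lower bounds hold along infinite sequences.

| Objects | Direct count | This paper | Lower bound |
|---|---|---|---|
| Mates of one graph, bounded intersections | $O(n^{3/2})$ | $O(n\log^4n)$ | $\Omega(n\log n)$ |
| Strongly regular graphs, valency $\Delta$ | $O(\Delta^3\log\Delta)$ | $O(\Delta^2\log^4\Delta)$ | $\Omega(\Delta^2\log\Delta)$ |
| Symmetric designs, block size $\Delta$ | $O(\Delta^3\log\Delta)$ | $O(\Delta^2\log^4\Delta)$ | not studied here |

## 6 Related Works

**Intersection Features and Reconstruction.** GIST builds on the neighborhood sketches of Chamberlain et al. (2023). Binary matrices that share both Gram matrices are called *Gram mates*, and were studied by Kirkland (2018) and Kim & Kirkland (2022). Erdős et al. (2014) reconstruct graphs from common-neighbor data by a spectral heuristic. Theorem 3.3 bounds the ambiguity in the worst case, including repeated and vanishing singular values.

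**Counting Designs.** The closest result we know is due to Boyadzhiyska et al. (2020). Their entropy bound for mutually orthogonal Latin squares gives $2^{O(q^2\log^3q)}$ projective planes of order $q$. In this case, $\lambda=1$, their bound is better than ours by one logarithm. Their argument rules out a proposed incidence when it conflicts with those already exposed. We replace exclusion by estimation, which allows arbitrary and nonuniform intersections. In the dense regime, Ferber et al. (2022) bound the number of Hadamard matrices by $2^{(1-c)n^2/2}$ for some $c>0$. Our bound gives no improvement there.

**Techniques.** Exposure in random order is standard in entropy counting (Radhakrishnan, 1997). Equation (1) is Maurey's empirical method (Pisier, 1981), and (2) is a control-variate estimator, as in Johnson & Zhang (2013). We also use the following ideas:

- majority amplification (Alon et al., 1999);
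- MinHash as correlated sampling (Broder, 1997; Holenstein, 2007);
- geometrically decreasing regularization (Kapralov et al., 2014);
- random reference nodes in strongly regular graphs (Babai, 1980).

Theorem 5.2(1) adds nodes to the distance-regular graphs of de Caen et al. (1995).

## 7 Conclusion

Exact intersection counts determine a graph up to polylogarithmically many bits per unit of overlap, however large its degrees are. For bounded intersections, and for strongly regular graphs counted by valency, our exponents are optimal up to logarithmic factors.

We have not shown that the linear dependence on large overlaps is necessary, and we have not determined the correct power of the logarithm. Our decoder also requires exact counts. It gives no recovery guarantee for the approximate counts used to train GIST models.

## References

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.

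Anonymous. Get the GIST of graphs with intersection signature. Manuscript under double-blind review, n.d.

L. Babai. On the complexity of canonical labeling of strongly regular graphs. *SIAM J. Comput.*, 1980.

J. Balogh and W. Samotij. The number of $K_{s,t}$-free graphs. *J. London Math. Soc.*, 2011.

S. Boyadzhiyska, S. Das, and T. Szabó. Enumerating extensions of mutually orthogonal Latin squares. *Des. Codes Cryptogr.*, 2020.

A. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

D. de Caen, R. Mathon, and G. E. Moorhouse. A family of antipodal distance-regular graphs related to the classical Preparata codes. *J. Algebraic Combin.*, 1995.

B. P. Chamberlain et al. Graph neural networks for link prediction with subgraph sketching. In *ICLR*, 2023. arXiv:2209.15486.

D. Erdős, R. Gemulla, and E. Terzi. Reconstructing graphs from neighborhood data. *ACM Trans. Knowl. Discov. Data*, 2014.

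A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. *Combin. Probab. Comput.*, 2022. arXiv:1808.07222.

T. Holenstein. Parallel repetition: simplifications and the no-signaling case. In *STOC*, 2007.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. In *FOCS*, 2014.

S. Kim and S. Kirkland. Gram mates, sign changes in singular values, and isomorphism. *Linear Algebra Appl.*, 2022. arXiv:2304.07868.

S. Kirkland. Two-mode networks exhibiting data loss. *J. Complex Networks*, 2018.

J. H. van Lint and R. M. Wilson. *A Course in Combinatorics*, second edition. Cambridge University Press, 2001.

L. Ma et al. Graph inductive biases in transformers without message passing. In *ICML*, 2023.

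G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 1997.

C. Ying et al. Do transformers really perform bad for graph representation? In *NeurIPS*, 2021.

# Appendix

## A Proofs

### A.1 From One Row to the Whole Matrix

**Lemma A.1.** *Let $\mathcal F$ be a family of binary $n\times n$ matrices for which the decoder has the same prior data. Suppose that for every $i$ and every integer $1\le r\le(n-1)/L$, there is a hint scheme for row $i$ whose decoder also receives $L$ independent batches of size $r$. Suppose that its expected length is at most $b_iu$ for every $X\in\mathcal F$, where $u=(n-1)/r$. Then $\mathcal F$ has a hint scheme of expected length*

$$O\Big(\log^2n\sum_i(b_i+1)\Big),$$

*and $\log_2|\mathcal F|$ satisfies the same bound.*

*Proof.* Process the rows in a shared uniformly random order. Fix $i$. Its number $\ell$ of predecessors is uniform on $\{0,\dots,n-1\}$.

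If $\ell<L$, send the row using $n$ bits. This case contributes at most $L$ bits in expectation.

Otherwise put $r=\lfloor\ell/L\rfloor$. Given $\ell$, the predecessors form a uniform sequence of distinct elements of $[n]\setminus\{i\}$. We convert them into $Lr$ independent uniform samples. Suppose that $h$ distinct predecessors have been used, and draw a shared uniform integer $z\in[n-1]$. If $z\le h$, repeat the $z$-th predecessor. Otherwise use the next unused predecessor. Conditional on the earlier samples, each element of $[n]\setminus\{i\}$ is chosen with probability $1/(n-1)$. At most $Lr\le\ell$ predecessors are needed, and the decoder knows their rows.

Since $r\ge\ell/(2L)$, the expected cost of row $i$ is at most

$$L+\frac1n\sum_{\ell=L}^{n-1}b_i\frac{2Ln}{\ell}=O\big((b_i+1)\log^2n\big).$$

For each outcome of the shared randomness, the hints form a prefix-free code for $\mathcal F$. By Kraft's inequality, their average length over $\mathcal F$ is at least $\log_2|\mathcal F|$. Averaging over the randomness proves the last claim. ∎

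The condition on $r$ gives $u\ge L$, which we use below.

### A.2 Accuracy of the Estimator

Fix a row $y=x_i$ of size $d\ge1$, and write $\omega=\omega_i$. Define

$$y^t=(H+tI)^{-1}Hy,\qquad \beta(t)=\|y-y^t\|_2^2 .$$

**Lemma A.2 (Bias).** *We have $\beta(t)\le t/4$ and $\sum_{a\ge0}\beta(t_a)/t_a\le4$.*

*Proof.* We have $y-y^t=t(H+tI)^{-1}X^{\mathsf T}e_i$. The identity $XH=PX$ gives $X(H+tI)^{-2}X^{\mathsf T}=P(P+tI)^{-2}$. Hence

$$\frac{\beta(t)}t=e_i^{\mathsf T}\,tP(P+tI)^{-2}e_i .$$

This is a convex combination of the numbers $t\theta/(\theta+t)^2$ over the eigenvalues $\theta\ge0$ of $P$, with weights independent of $t$. Each number is at most $1/4$.

The number vanishes for $\theta=0$. For $\theta>0$, it is at most $\min(t/\theta,\theta/t)$. Summing over $t=t_a$ gives two geometric series, each with sum at most 2. ∎

**Lemma A.3 (Variance).** *The estimator (2) has mean $y^t$. For all but at most $\omega$ coordinates $p$,*

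$$\operatorname{Var}(Z_p)\le\frac{ud\omega}{2st}.$$

*Proof.* Put $w_j=\langle x_j,y-\tilde y\rangle=P_{ij}-\langle x_j,\tilde y\rangle$. The variable $\langle x_j,\tilde y\rangle$ is $d/s$ times a binomial variable with parameters $s$ and $P_{ij}/d$. Therefore

$$\mathbb E\,w_j^2\le\frac{dP_{ij}}s,\qquad\text{and } w_i=0\text{ always}. \tag{3}$$

Conditional on $\tilde y$, the bracket in (2) has mean

$$H\tilde y+\sum_{j\ne i}w_jx_j=H\tilde y+H(y-\tilde y)=Hy .$$

Thus $\mathbb E[Z\mid\tilde y]=y^t$ for every value of $\tilde y$.

Let $W=(H+tI)^{-1}X^{\mathsf T}$. Independence of the batch indices gives $\operatorname{Var}(Z_p\mid\tilde y)\le u\sum_{j\ne i}W_{pj}^2w_j^2$. Since the conditional mean is constant, (3) yields

$$\operatorname{Var}(Z_p)\le\frac{ud}s\sum_{j\ne i}W_{pj}^2P_{ij}. \tag{4}$$

The eigenvalues of $WW^{\mathsf T}=H(H+tI)^{-2}$ are at most $1/(4t)$. So every row and every column of $W$ has squared norm at most $1/(4t)$. By the column bound and Definition 3.1,

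$$\sum_p\sum_{j\ne i}W_{pj}^2(P_{ij}-\omega)_+\le\frac{\omega^2}{4t}.$$

The inner sum therefore exceeds $\omega/(4t)$ for at most $\omega$ coordinates $p$. At every other coordinate, use $P_{ij}\le\omega+(P_{ij}-\omega)_+$ and the row bound. The sum in (4) is then at most $\omega/(2t)$. ∎

**Lemma A.4 (Errors).** *For $0\le a\le a^*$, Algorithm 1 satisfies*

$$\mathbb E|S_a\triangle Y|\le16\beta(t_a)+2\omega .$$

*Proof.* At most $16\beta(t_a)$ coordinates have $|y_p-y^{t_a}_p|>1/4$. Set these aside, together with the at most $\omega$ exceptions in Lemma A.3.

At any remaining coordinate, the choice of $s$ gives $\operatorname{Var}(Z_p)\le1/64$. By Chebyshev's inequality, $|Z_p-y_p|<1/2$ with probability at least $3/4$.

The $L$ copies of $Z$ are independent, because they use independent batches and the true MinHashes of $Y$ under independent orderings. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-L/8}\le1/n$. The remaining coordinates thus contribute at most $1\le\omega$ errors in expectation. ∎

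### A.3 Proof of Theorem 3.3

Step 3 of Algorithm 1 makes the output correct for every outcome of the randomness. We bound the number of list entries sent.

Two sets $S$ and $Y$ have different MinHashes exactly when the first element of $S\cup Y$ lies in $S\triangle Y$. This has probability

$$\frac{|S\triangle Y|}{|S\cup Y|}\le\min\Big(1,\frac{|S\triangle Y|}d\Big).$$

The orderings at scale $a$ are independent of $S_{a+1}$. Since $s\le32ud\omega/t_a+1$, the expected number of entries at that scale is at most

$$32Lu\omega\,\frac{\mathbb E|S_{a+1}\triangle Y|}{t_a}+L .$$

Lemmas A.2 and A.4 give

$$\sum_{a=0}^{a^*}\frac{\mathbb E|S_{a+1}\triangle Y|}{t_a}
\le\frac d{t_{a^*}}+\sum_{a=0}^{a^*-1}\frac{16\beta(t_{a+1})+2\omega}{t_a}
\le1+128+4 .$$

The final list has expected size at most $16\beta(\omega)+2\omega\le6\omega$. Also $a^*+1\le\lceil\log_2n\rceil+1\le L\le u$. The expected total number of entries is therefore $O(Lu\omega)$.

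Since $t_a\ge\omega$, each scale uses $O(n^2\log n)$ orderings. An entry names a node and at most one ordering, so it takes $O(\log n)$ bits. A flag before each entry and a stop bit after each list make the hint self-delimiting.

Row $i$ thus costs $O(u\omega_i\log^2n)$ bits in expectation. Apply Lemma A.1 to the family with the given $(P,H)$, with $b_i=O(\omega_i\log^2n)$. This proves both the length bound and the counting bound. All computations involve polynomially many orderings and rational matrices of polynomial bit length, so both parties run in polynomial time. ∎

### A.4 Proof of Theorem 4.1

Fix parameters $(n,\Delta,\lambda,\mu)$. Take $X=A$, and write $N(v)$ for the open neighborhood of $v$. We use two elementary inequalities:

$$n\mu\le2\Delta^2,\qquad \Delta-\lambda-1\ge(\Delta-\mu)/2. \tag{5}$$

The first follows from $(n-\Delta-1)\mu=\Delta(\Delta-\lambda-1)$ and $\mu\le\Delta$. For the second, take nonadjacent nodes $v,v'$ with a common neighbor $z$. The sets $N(z)\cap N(v)$ and $N(z)\cap N(v')$ have size $\lambda$, avoid $v$ and $v'$, and share at most $\mu-1$ nodes. Hence $\Delta\ge2\lambda-\mu+3$.

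We construct a scheme for row $y=x_i$ with expected length $O(u\mu\log^2n)$. The decoder does not know $P$. However, a batch row $x_j$ shows whether $j$ is adjacent to $i$, and so determines $P_{ij}\in\{\lambda,\mu\}$.

It suffices to decide whether $p\in N(i)$, for each $p\ne i$, with error probability at most $1/4$ from one batch. A majority over $L$ independent repetitions then leaves at most one error in expectation, and the encoder lists the errors. Put $c=\lambda-\mu$ and $M=\max(\lambda,\mu)$.

**Case 1: $\Delta\le32u\mu$.** Send the row explicitly, using $O(u\mu\log n)$ bits.

**Case 2: $c^2\ge16uM$.** Count the batch indices in $N(i)\cap N(p)$ and multiply by $u$. The result has mean $P_{ip}$ and variance at most $uM\le c^2/16$. Choosing the closer of $\lambda$ and $\mu$ is correct with probability at least $3/4$.

**Case 3: $\Delta>32u\mu$ and $c^2<16uM$.** For each batch, the encoder sends $s=\lceil10^4u\mu\rceil$ independent MinHashes of $N(i)$. This costs $O(u\mu\log^2n)$ bits in total. Define $\tilde y$ by (1), put $w_j=\langle x_j,y-\tilde y\rangle$, and set

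$$Q=\begin{cases}[n]\setminus\{i\},&\lambda\le2\mu,\\ [n]\setminus(N(i)\cup\{i\}),&\lambda>2\mu.\end{cases}$$

The decoder can compute

$$T_p=u\sum_{b=1}^r\mathbf 1[j_b\in Q\cap N(p)]\,w_{j_b}.$$

It declares $p\in N(i)$ if $p$ is one of the $s$ MinHashes or if $T_p\ge\Delta/6$.

For the analysis, put $g(\xi)=|Q\cap N(p)\cap N(\xi)|$. The coordinates of $y-\tilde y$ sum to zero. Hence, for any constant $\gamma$,

$$\mathbb E[T_p\mid\tilde y]=\sum_{\xi\in N(i)}(y-\tilde y)_\xi\,(g(\xi)-\gamma). \tag{6}$$

Define the error

$$E_p=T_p-(y-\tilde y)_p\,(g(p)-\gamma).$$

Every $j\in Q$ has $P_{ij}\le2\mu$. By (3), the expected conditional variance of $T_p$ is at most $2u\mu\Delta^2/s$. The terms of (6) with $\xi\ne p$ sum to a centered average of $s$ independent samples. Therefore

$$\mathbb E\,E_p^2\le\frac{2u\mu\Delta^2}s+\frac\Delta s\sum_{\xi\in N(i)\setminus\{p\}}(g(\xi)-\gamma)^2. \tag{7}$$

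We now choose $\gamma$.

- **If $\lambda\le2\mu$,** take $\gamma=\mu-A_{ip}$. For $\xi\in N(i)\setminus\{p\}$, we have $g(\xi)-\gamma=cA_{\xi p}$. Since $c^2<32u\mu<\Delta$, the sum in (7) is $c^2P_{ip}\le2\mu\Delta$. When $p\in N(i)$, we have $g(p)-\gamma=\Delta-\mu$.
- **If $\lambda>2\mu$,** take $\gamma=0$. Here $\lambda^2/4<c^2<16u\lambda$, so $\lambda<64u$. For $\xi\ne p$ we have $g(\xi)\le\lambda$. Also $\sum_{\xi\in N(i)}g(\xi)=\mu|Q\cap N(p)|\le\mu\Delta$. The sum in (7) is thus at most $64u\mu\Delta$. When $p\in N(i)$, we have $g(p)=\Delta-\lambda-1$.

In both cases $\mathbb E\,E_p^2\le66u\mu\Delta^2/s$. By (5) and $\mu<\Delta/32$, we also have $g(p)-\gamma\ge\Delta/3$ whenever $p\in N(i)$.

A node that occurs as a MinHash is classified correctly. For any other node, $(y-\tilde y)_p=A_{ip}$, so a wrong decision requires $|E_p|\ge\Delta/6$. By Markov's inequality applied to $E_p^2$, this event has probability at most $36\cdot66/10^4<1/4$.

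This completes the row scheme. By Lemma A.1 and (5), the number of labelled graphs with the given parameters is at most

$$2^{O(n\mu\log^4n)}\le2^{O(\Delta^2\log^4\Delta)}.$$

There are only polynomially many parameter sets for each $\Delta$, which proves the upper bound.

For the lower bound, join two cells of a Latin square of order $m$ when they share a row, column or symbol. This gives a strongly regular graph with parameters $(m^2,3(m-1),m,6)$. Call the rows, columns and symbol classes *lines*.

A cell outside a line has exactly two neighbors on it, so a clique contained in no line has at most four cells. For $m\ge5$, the graph therefore determines its lines and their three parallel classes. Each isomorphism class then arises from at most $6(m!)^3$ squares. There are at least $(m!)^{2m}/m^{m^2}$ Latin squares of order $m$ (van Lint & Wilson, 2001, Chapter 17), which gives $2^{\Omega(m^2\log m)}$ classes. ∎

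### A.5 Proof of Corollary 5.1

**Item 1.** Apply Theorem 3.3 with $\omega_i\le\lambda$.

**Item 2.** Let $c_{ij}=|N(i)\cap N(j)|$, so that $P_{ij}\le c_{ij}+2$. The number of four-cycles through $i$ is $q_i=\sum_{j\ne i}\binom{c_{ij}}2$.

If $\omega\ge4$ is an integer and $P_{ij}>\omega$, then $c_{ij}-1\ge\omega/2$. Thus, for every $j\neq i$,

$$(P_{ij}-\omega)_+\le\frac4\omega\binom{c_{ij}}2 .$$

It follows that $\omega_i\le\max(4,\lceil(4q_i)^{1/3}\rceil)$. Since $\sum_iq_i=4c_4$, concavity gives $\sum_i\omega_i=O(n+n^{2/3}c_4^{1/3})$.

**Item 3.** The parameters determine $P$ and $H$, and $\omega_i\le\lambda$. The identity $\lambda(n-1)=\Delta(\Delta-1)$ gives $n\le\lambda n\le\Delta^2$. Apply Theorem 3.3 and sum over the fewer than $\Delta$ values of $\lambda$. ∎

### A.6 Proof of Theorem 5.2

**Item 1.** Let $q=2^e$ with $e$ odd, and put $U=\mathbb F_q\times\mathbb F_2$. Following de Caen et al. (1995), define

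$$f\big((a,i),(b,j)\big)=a^2b+ab^2+(i+j)(a^3+b^3).$$

This function is symmetric and vanishes on the diagonal. We claim that, for distinct $v=(a,i)$ and $v'=(a',i')$, the map

$$(b,j)\longmapsto f(v,(b,j))+f(v',(b,j))$$

takes every value in $\mathbb F_q$ exactly twice. Put $c=a+a'$.

- If $i\ne i'$, then for each $j$ the map is $b\mapsto(b+c)^3+\text{constant}$. This is a bijection, because $3\nmid q-1$.
- If $i=i'$, then $c\ne0$. Dividing the map by $c^3$ gives $x^2+x+(i+j)(z^2+z+1)$, where $x=b/c$ and $z=a/c$. The map $x\mapsto x^2+x$ covers each element of absolute trace zero twice. Since $z^2+z+1$ has trace one, the two values of $j$ cover the two trace classes.

This proves the claim.

Now take the nodes $(v,\alpha)\in U\times\mathbb F_q$, a node $h_v$ for each $v\in U$, and one node $\infty$. Thus $n=2q^2+2q+1$. For $v\neq v'$, join $(v,\alpha)$ to $(v',\alpha')$ when $\alpha+\alpha'=f(v,v')$. Join $h_v$ to $\infty$ and to the whole fiber $\{v\}\times\mathbb F_q$. Then

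$$\mathcal N_1(v,\alpha)=\{(w,\alpha+f(v,w)):w\in U\}\cup\{h_v\}.$$

By the claim and direct inspection, closed neighborhoods meet in two nodes for the following pairs:

- nodes in different fibers;
- $h_v$ and a node of its own fiber;
- $h_v$ and $\infty$.

For every other pair of distinct nodes, they meet in one node. In particular, the graph has diameter two, so these counts and the degrees determine its GIST tensor at every radius.

The counts and degrees are unchanged when the fibers are permuted internally and independently. There are $(q!)^{2q}$ such permutations. Any two fibers are joined by a perfect matching, so an automorphism of this form is determined by its action on one fiber. There are at most $q!$ such automorphisms. We obtain at least

$$(q!)^{2q-1}=2^{(1/2-o(1))n\log_2n}$$

distinct mates.

**Item 2.** Take a path with $m\ge2$ nodes. Give each path node its own six-node gadget, and join it to all six nodes. Choose each gadget independently to be the $K_{3,3}$ or the prism of Section 2. The resulting graphs have $n=7m$ nodes and maximum degree at most 8.

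A radius-one ball centered in a gadget consists of four gadget nodes and the attached path node. Every other ball of positive radius is independent of the choices, and contains each gadget either entirely or not at all. So the only intersection counts that could change are those between radius-one balls in the same gadget. These agree by Section 2.

The path nodes are exactly the nodes of degree greater than four. Every isomorphism therefore preserves the path up to reversal. Since the two gadgets are nonisomorphic, the $2^m$ choices give at least $2^{m-1}$ isomorphism classes. ∎
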